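# Correlated Noise Injection Approximates Every Continuous Equivariant Learning Rule on Compactly Supported Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlating the noise injected into gradient descent (GD) changes the solutions it finds. Anticorrelated perturbations ("Anti-PGD"), for example, favor a small Hessian trace. We determine everything that the temporal correlations of centered, isotropic, data-independent Gaussian noise can achieve on a compact family of nonzero, uniformly Lipschitz losses that vanish outside a ball. A continuous learning rule can be approximated, uniformly over the family and over bounded sets of initializations, if and only if it commutes with rigid motions. In dimension $d$, it suffices to add to the temporal covariance of Anti-PGD a matrix of rank at most $d$ and arbitrarily small trace. As a consequence, after a cutoff of the loss, such noise matches the test performance of any algorithm on well-specified likelihood models with finitely many possible examples. These results do not bound the number of steps. We also prove an efficient counterpart. On a widening valley with many hidden units, non-Gaussian perturbations of polynomial size make GD execute any numerically bounded program of arithmetic operations and gradient queries, at four steps per instruction.

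## 1. Introduction

Injecting noise is one of the simplest ways to influence which solution an optimizer finds. It requires no knowledge of the data and no feedback from the iterates. Orvieto et al. (2022) showed that its correlation in time matters: anticorrelated perturbations act as a penalty on the trace of the Hessian, and in their experiments generalize better than independent ones. They asked whether noise can be designed to generalize as well as stochastic gradient descent (SGD), or better, and proposed exploring further correlation structures.

Such analyses usually fix a noise and compute its bias. The design question runs in the other direction: *which learning rules can be obtained by choosing the correlations?* One might expect a small family of smoothing and flatness penalties, since the designer picks a single covariance matrix before seeing the loss. We show that, for losses that are constant outside a ball, symmetry is the only obstruction.

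**Contribution.** We prove two theorems.

Theorem 2.1 concerns compact families of nonzero, uniformly Lipschitz losses supported in a ball. It shows that correlated isotropic Gaussian noise can approximate a continuous learning rule exactly when the rule commutes with rigid motions. All these rules are reached by low-rank modifications of Anti-PGD. Once the loss is cut off outside an asymmetric domain, they include Gibbs posteriors, with or without any continuous penalty on the Hessian. For well-specified likelihood models on a finite set of examples, they match the test performance of SGD and of every other algorithm. Uncorrelated Gaussian noise with moderate step sizes already fails on a single loss.

This first theorem gives no running time. Theorem 3.1 shows that data-independent perturbations can also be efficient in high dimension. If the weights are written as a product of two layers and the product is penalized by its squared norm, then polynomially large, non-Gaussian perturbations execute bounded arithmetic programs with a constant overhead in the number of steps.

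### 1.1 Related Work

**Implicit bias of noise.** The regularizers induced by small perturbations were computed by Orvieto et al. (2022, 2023) and, along manifolds of minimizers, by Li et al. (2022) and Shalova et al. (2024). HaoChen et al. (2021) exhibited a model in which label noise succeeds and spherical Gaussian noise fails. Aladrah et al. (2026) study the inverse design of implicit bias geometrically.

**Correlated perturbations.** Lucchi et al. (2022) analyze fractional noise, and Koloskova et al. (2023) prove convergence rates under general linear correlations. Anand et al. (2026) relate anticorrelation to self-organization in particle systems. We know of no earlier characterization of the learning rules that correlations can produce.

**Universality of gradient methods.** Abbe and Sandon (2020) and Abbe et al. (2021) showed that (S)GD can emulate general learning algorithms when the architecture and initialization are built from the algorithm. Theorem 3.1 is in this spirit. In our results the algorithm is encoded in the perturbations, and in Theorem 2.1 the landscape inside the ball is arbitrary.

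**Ensemble control.** Our first proof steers a family of systems with one input. Li and Khaneja (2009) used Lie brackets to generate polynomials in an unknown parameter and then applied polynomial approximation. We borrow this idea, together with the classical saturation method of geometric control (Jurdjevic, 1997). Agrachev et al. (2016) proved a general ensemble theorem under the assumption that the brackets span a dense subspace. Our main task is to establish such a density property for the translates of an arbitrary compactly supported gradient field. Brackets also underlie extremum seeking (Dürr et al., 2013).

## 2. Reproducing Learning Rules by Correlated Noise

**Problem setting.** Let $\mathcal F$ be a set of losses $L:\mathbb R^d\to\mathbb R$ that have a common Lipschitz constant and vanish outside the closed unit ball. We assume that $\mathcal F$ is compact in the supremum norm and that $0\notin\mathcal F$. We put $\nabla L=0$ where $L$ is not differentiable.

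A *learning rule* assigns to each $L\in\mathcal F$ a probability measure $\pi_L$ on the unit ball. Continuity and approximation of measures refer to
$$\mathsf W(\mu,\nu)=\inf_{X\sim\mu,\;Y\sim\nu}\mathbb E\min\{1,\|X-Y\|\}.$$
A *rigid motion* is a map $\phi(x)=Ox+b$ with $O$ orthogonal. The rule is *equivariant* if
$$\pi_{L\circ\phi^{-1}}=\phi_*\pi_L$$
whenever $\phi$ is a rigid motion and both $L$ and $L\circ\phi^{-1}$ lie in $\mathcal F$.

**Correlated PGD.** Given a step size $\eta>0$ and a positive semidefinite $N\times N$ matrix $C$, correlated perturbed gradient descent is
$$w_{n+1}=w_n-\eta\nabla L(w_n)+\varepsilon_{n+1},\qquad \mathbb E[\varepsilon_n\varepsilon_m^\top]=C_{nm}I_d, \tag{1}$$
where $\varepsilon_1,\dots,\varepsilon_N$ are centered and jointly Gaussian.

**Anti-PGD.** The method of Orvieto et al. (2022) is
$$w_{n+1}=w_n-\eta\nabla L(w_n)+\xi_{n+1}-\xi_n, \tag{2}$$
which we take with $\xi_n=\sigma\zeta_n$ for independent standard Gaussian vectors $\zeta_n$. We always switch the noise off at both ends, so $\xi_0=\xi_N=0$. Our modification is
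$$\xi_n=\sigma\zeta_n+\Gamma s_n\qquad(0<n<N). \tag{3}$$
Here $\Gamma$ is an independent $d\times d$ matrix of independent standard Gaussians, drawn once. The vectors $s_n\in\mathbb R^d$ are deterministic, with $s_0=s_N=0$. This is an instance of (1). Its matrix $C$ is that of Anti-PGD plus the Gram matrix of the vectors $s_n-s_{n-1}$.

### 2.1 Universality near Anti-PGD

As in Orvieto et al. (2022), the substitution $z_n=w_n-\xi_n$ turns (2) into
$$z_{n+1}=z_n-\eta\nabla L(z_n+\xi_n). \tag{4}$$
Let $L_\sigma(z)=\mathbb E L(z+\sigma\zeta_1)$. For small $\eta$, the iterates follow
$$\dot z=-\nabla L_\sigma(z+\Gamma s(t)). \tag{5}$$
Thus $s(t)$ is a control that must be chosen without knowing $L$ or $\Gamma$. The next theorem describes what it can do.

**Theorem 2.1 (Characterization).** *Let $\mathcal F$ be as above and let $\pi$ be a continuous learning rule. The following are equivalent.*

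1. *The rule $\pi$ is equivariant.*
2. *For all $\epsilon,R>0$ there are $\eta$, $N$ and $C$ such that (1) satisfies*
$$\mathsf W\big(\operatorname{Law}(w_N),\pi_L\big)\le\epsilon\qquad\text{for all }L\in\mathcal F\text{ and }\|w_0\|\le R. \tag{6}$$
3. *For all $\epsilon,R,\sigma>0$ there are $\eta$, $N$ and $(s_n)$ with $\sum_n\|s_n-s_{n-1}\|^2\le\epsilon$ such that (2)–(3) satisfies (6).*

The proof is in Appendix A. It uses the loss itself as the source of all nonlinearity. Varying $s$ rapidly isolates single Fourier modes of $\nabla L$, with either sign. Commutators of the resulting flows multiply the Fourier coefficients together, and polynomials in these coefficients approximate every continuous equivariant drift.

Statement 3 says that the correction to $C$ has small trace. The accumulated displacement $\Gamma s_n$ is not small, since a rule may depend on the loss far from the initialization. Some restriction on the losses is also necessary: on a quadratic loss, the output of (1) is always Gaussian.

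### 2.2 Connection with Generalization

A model with bounded weights fits our setting after a cutoff. Let $D$ be a nonempty open subset of the unit ball that is preserved by no rigid motion other than the identity. For $d\ge2$, a simplex with distinct edge lengths will do. Let $\chi:\mathbb R^d\to[0,1]$ be Lipschitz with $\{\chi>0\}=D$. We may take $\chi=1$ near any given compact subset of $D$.

Let the data set $S$ range over a compact metric space. Suppose the training losses $\ell_S:D\to[0,b]$ are uniformly Lipschitz and depend continuously on $S$ in the supremum norm. We train on
$$L_S=\chi\cdot(\ell_S-b-1), \tag{7}$$
extended by zero. In the interior of $\{\chi=1\}$ it has the same gradient as $\ell_S$. All algorithms below may be randomized and have outputs in the unit ball.

**Corollary 2.2 (Algorithms based on the training loss).** *Suppose the output law of an algorithm $\mathcal A$ is continuous in $S$ and depends on $S$ only through $\ell_S$. For all $\epsilon,R,\sigma>0$ there are $\eta$, $N$ and $(s_n)$ such that (2)–(3), run on $L_S$, satisfies*
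$$\mathsf W\big(\operatorname{Law}(w_N),\operatorname{Law}(\mathcal A(S))\big)\le\epsilon\qquad\text{for all }S\text{ and }\|w_0\|\le R.$$

One example is sampling from the Gibbs posterior, with density proportional to $e^{-\beta\ell_S}$ on $D$. If $S\mapsto\ell_S$ is continuous into $C^2(\overline D)$, another is the density proportional to
$$\exp\big(-\beta\,[\ell_S+\Phi(\nabla^2\ell_S)]\big)$$
for any continuous $\Phi$. The trace, the largest eigenvalue and their negatives are all allowed. Correlated Gaussian noise can therefore be made to prefer sharp minima as well as flat ones.

SGD reads individual examples, so it need not be a function of $\ell_S$. A sufficiency argument removes this difference for likelihood models.

**Corollary 2.3 (Matching SGD and every other algorithm).** *Suppose inputs and labels take finitely many values, the inputs have a fixed law $q$ of full support, and*
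$$\ell_S(w)=-\frac1M\sum_{j=1}^M\log p_w(y^{(j)}\mid x^{(j)})$$
*is bounded and Lipschitz on $D$. Let $\mathcal A$ be any algorithm. For all $\epsilon,R,\sigma>0$ there are $\eta$, $N$ and $(s_n)$ with the following property. For every $w^*\in D$ and $\|w_0\|\le R$, if $S$ consists of $M$ independent examples from $q(x)p_{w^*}(y\mid x)$, then the output of (2)–(3) on $L_S$ and the output $\mathcal A(S)$ have laws within $\mathsf W$-distance $\epsilon$.*

These laws include the randomness of $S$. Hence the expectations of any bounded Lipschitz test loss agree up to $O(\epsilon)$, for all true parameters at once.

### 2.3 Comparison with Uncorrelated Noise

Consider the single loss
$$L(w)=\min\big\{0,\ \max\{\|w\|,\tfrac12\}-1\big\},$$
whose minimizers form a ball of radius $1/2$. Returning the center of this flat minimum is an equivariant rule, so Theorem 2.1 applies to it. Scheduling the variances, as in simulated annealing, is not enough.

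**Proposition 2.4.** *Run GD on this loss from $\|w_0\|=2$, with deterministic step sizes $\eta_n\in[0,1/4]$ and independent perturbations $\varepsilon_n\sim\mathcal N(0,\sigma_n^2I)$. For every choice of variances and every $N$,*
$$\mathbb P\Big(\|w_N\|\le\frac1{128\sqrt d}\Big)\le\frac12 .$$

The corollaries and the proposition are proved in Appendix B.

## 3. Computation in Widening Valleys

We now turn to running time. Overparametrization supplies memory, and we show that perturbations can use it efficiently.

### 3.1 The Landscape

Let $\ell:\mathbb R^d\to\mathbb R$ be an unknown loss whose gradient is $1$-Lipschitz and has norm at most $1$. Write the weights as $Uv$, with $U\in\mathbb R^{d\times m}$ and $v\in\mathbb R^m$, and consider
$$L(U,v)=\ell(Uv)+\tfrac12\|Uv\|^2. \tag{8}$$
No cutoff is applied. For $m=1$ and $\ell=0$, this is the widening valley of Orvieto et al. (2022). Put $g(x)=x+\nabla\ell(x)$.

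A *program* of length $T$ defines vectors $x_1,\dots,x_T\in\mathbb R^d$, each by one of the instructions
$$x_t=b,\qquad x_t=x_i+x_j,\qquad x_t=(e\cdot x_i)\,x_j,\qquad x_t=g(x_i).$$
Here $i,j<t$, the vector $b$ is a constant, and $e$ is a constant unit vector. Storing scalars as multiples of a coordinate vector shows that programs include all arithmetic circuits with gates $+,-,\times$ and queries to $\nabla\ell$.

A *$\delta$-run* is a sequence that satisfies each instruction up to an error of norm at most $\delta$, as on a machine with finite precision.

### 3.2 Theoretical Analysis

**Theorem 3.1 (Efficient emulation).** *There is an absolute constant $C_0$ with the following property. Fix $B\ge1$, $\delta\in(0,1)$ and a program of length $T$ whose constants have norm at most $B$. Put*
$$\lambda=(2BT/\delta)^{C_0},\qquad \eta=\lambda^{-6},\qquad m=2T+2.$$
*There are $N\le4T+3$ and explicit deterministic vectors $\xi_0,\dots,\xi_N$, independent of $\ell$, with $\xi_0=\xi_N=0$ and $\|\xi_n\|\le2\lambda^6$, such that the following holds. For every $\ell$ as above whose $\delta$-runs all stay in the ball of radius $B$, iteration (2) on the loss (8), started at $(0,0)$, satisfies*
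$$\|U_Nv_N-x_T\|\le\delta$$
*for some $\delta$-run $x_1,\dots,x_T$.*

The proof is in Appendix C. The dimension enters only through the program. Since (8) is even, multiplying the whole sequence $(\xi_n)$ by one random sign centers the perturbations without changing $U_Nv_N$.

## 4. Conclusion and Future Work

For the compactly supported losses of §2, a continuous learning rule can be approximated by correlating Gaussian perturbations exactly when it respects rigid motions. The Hessian-trace penalty of Anti-PGD is one choice among all such rules. A statement that some correlation structure generalizes best must therefore involve a further constraint, such as running time, amplitude or stationarity.

Two questions remain open. We do not know which rules isotropic Gaussian noise reaches in polynomially many steps, since Theorem 3.1 uses perturbations that address individual units. We also do not know which rules remain available when the noise must be stationary.

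## Appendix A. Proof of Theorem 2.1

**Preliminary considerations.** Statement 3 is a special case of statement 2.

Assume statement 2. The law of the noise is invariant under orthogonal maps. Hence the output law for $(L\circ\phi^{-1},\phi(0))$ is the image under $\phi$ of the output law for $(L,0)$. Taking $R\ge\|\phi(0)\|$ gives $\mathsf W(\pi_{L\circ\phi^{-1}},\phi_*\pi_L)\le2\epsilon$ for every $\epsilon$, which is statement 1.

It remains to deduce statement 3 from statement 1. Fix $\sigma,R>0$ and $\epsilon\in(0,1)$. Write $\hat f(k)=\int f(x)e^{-ik\cdot x}dx$. For invertible $\Gamma$ and $p\in\mathbb R^d$, define $k_p=\Gamma^{-\top}p$ and
$$u_p(L,\Gamma,z)=\int L_\sigma(z+\Gamma s)e^{-ip\cdot s}\,ds=c_pe^{ik_p\cdot z},\qquad c_p=\frac{\hat L(k_p)\,e^{-\sigma^2\|k_p\|^2/2}}{|\det\Gamma|}. \tag{9}$$

**Plan.** We first discard a small set of degenerate matrices $\Gamma$. We then use $\Gamma$ as a random seed to define a target $\tau(L,\Gamma)$ whose law is close to $\pi_L$. Finally we show that (5) can imitate the drift $\tau-z$.

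### A.1 Some Useful Lemmata

**Lemma A.1 (Nondegeneracy).** *There is a compact set $\mathcal K\subset\mathcal F\times GL_d$ with $\mathbb P((L,\Gamma)\in\mathcal K)\ge1-2\epsilon$ for every $L\in\mathcal F$, on which*

- *(a) $k_{e_j}\cdot k_p\ne0$ for all $j$ and all $p\in\mathbb Q^d\setminus\{0\}$;*
- *(b) $c_p\neq0$ for $p\in\{e_1,\dots,e_d,2e_1\}$.*

*Proof.* The matrix $H=(\Gamma^\top\Gamma)^{-1}$ has a density on the symmetric matrices, and $k_{e_j}\cdot k_p=e_j^\top Hp$ is a nonzero linear form in $H$. So (a) holds almost surely. By inner regularity it holds on a compact set $\mathcal G\subset GL_d$ of probability at least $1-\epsilon$.

Let $\mu(L,\Gamma)$ be the minimum of $|c_p|$ over the vectors in (b). The function $\hat L$ is analytic and not identically zero, and each of these $k_p$ has a density. Thus $\mu>0$ almost surely for each $L$. The continuous functions $L\mapsto\mathbb E(2-\mu/\delta)_+$ decrease to zero as $\delta\downarrow0$, and by Dini's theorem they do so uniformly. Hence some $\delta>0$ satisfies $\mathbb P(\mu<\delta)\le\epsilon$ for all $L$. Take $\mathcal K=\{(L,\Gamma)\in\mathcal F\times\mathcal G:\mu\ge\delta\}$. ∎

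**Lemma A.2 (A random target).** *There is a continuous map $\tau:\mathcal F\times GL_d\to\mathbb R^d$ with $\|\tau\|\le3$ such that $\mathsf W(\operatorname{Law}(\tau(L,\Gamma)),\pi_L)\le2\epsilon$ for all $L$, and*
$$\tau(L\circ\phi^{-1},O\Gamma)=\phi(\tau(L,\Gamma)) \tag{10}$$
*whenever $\phi(x)=Ox+b$ is a rigid motion and both losses lie in $\mathcal F$.*

*Proof.* Let $\bar x(L)=\int x|L|\big/\int|L|$. For orthogonal $Q$, put $\psi_{L,Q}(x)=\bar x(L)+Qx$. The functions $f=L\circ\psi_{L,Q}$ form a compact set $\mathcal F^\circ$. Define
$$\pi^\circ_f=(\psi_{L,Q}^{-1})_*\pi_L .$$
By equivariance, this does not depend on the representation of $f$. It is continuous in $f$, because a continuous surjection between compact metric spaces is a quotient map. It is supported in the ball of radius $2$.

Choose points $x_1,\dots,x_J$ in that ball and a continuous partition of unity $\rho_1,\dots,\rho_J$ on it, with $\rho_j$ supported within distance $\epsilon$ of $x_j$. Divide $[0,1)$ into consecutive intervals of lengths $\int\rho_j\,d\pi_f^\circ$. Let $\Xi(f,t)=x_j$ on the $j$-th interval, and $\Xi(f,t)=x_J$ for $t\ge1$.

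The average $\bar\Xi(f,t)$ of $\Xi(f,\cdot)$ over $[t,t+\epsilon/J]$ is jointly continuous. It differs from $\Xi(f,t)$ on a set of $t$ of measure at most $\epsilon$. For uniform $t\in[0,1]$, its law is therefore within $2\epsilon$ of $\pi^\circ_f$.

Now let $Q$ be the orthogonal factor in the polar decomposition of $\Gamma$. Let $t(\Gamma)$ be the distribution function of the Frobenius norm of $\Gamma$, evaluated at that norm. Then $t(\Gamma)$ is uniform and independent of $Q$. Set
$$\tau(L,\Gamma)=\psi_{L,Q}\big(\bar\Xi(L\circ\psi_{L,Q},\,t(\Gamma))\big).$$
Conditioning on $Q$ gives the bound on its law. Equation (10) follows from $\psi_{L\circ\phi^{-1},OQ}=\phi\circ\psi_{L,Q}$. ∎

Let $\Omega=\mathcal K\times\mathbb R^d$. A *field* is a map $V(L,\Gamma,z)$ from $\Omega$ to $\mathbb R^d$ that is smooth in $z$, with $V$ and all its $z$-derivatives bounded and continuous on $\Omega$. Flows $e^{tV}$ and brackets $[V,W]=DW\,V-DV\,W$ refer to the variable $z$. The basic fields are
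$$X_s=-\nabla L_\sigma(z+\Gamma s),\qquad s\in\mathbb R^d .$$

Call a map on $\Omega$ *attainable* if it is a locally uniform limit of finite compositions of flows $e^{tX_s}$ with $t\ge0$. The times and shifts must not depend on $(L,\Gamma)$. Call a field $V$ *usable* if $e^{tV}$ is attainable for all $t\ge0$. Let $\mathfrak g$ be the set of complex fields $V$ for which $\pm\operatorname{Re}V$ and $\pm\operatorname{Im}V$ are usable.

**Lemma A.3 (Saturation).** *The set $\mathfrak g$ is a complex Lie algebra. It is closed under conjugation, and it contains every complex field that is a locally uniform limit of its elements. Moreover $u_pk_p\in\mathfrak g$ for all $p$.*

*Proof.* Attainable maps are closed under composition and locally uniform limits. For real fields, Taylor's theorem gives, uniformly on $\Omega$,
$$e^{hV}\circ e^{hW}=\mathrm{id}+h(V+W)+O(h^2),$$
$$e^{-hW}\circ e^{-hV}\circ e^{hW}\circ e^{hV}=\mathrm{id}+h^2[V,W]+O(h^3).$$
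Iterate these maps $n$ times, with $h=t/n$ and $h=\sqrt{t/n}$ respectively. By Gronwall's inequality, the iterates converge uniformly to $e^{t(V+W)}$ and $e^{t[V,W]}$. So usable fields form a convex cone, and $\pm[V,W]$ are usable if $\pm V$ and $\pm W$ are. Gronwall's inequality also shows that a field is usable if it is a locally uniform limit of usable fields. This proves the structural claims.

Since $L_\sigma$ is a Schwartz function, $\int X_s\,ds=0$. For $a(s)=\cos(p\cdot s)$ or $a(s)=\sin(p\cdot s)$, it follows that
$$\pm\int a(s)X_s\,ds=\int(1\pm a(s))X_s\,ds .$$
The right side is a locally uniform limit of finite Riemann sums with nonnegative weights, so it is usable. Hence $\mathfrak g$ contains $\int e^{-ip\cdot s}X_s\,ds=-iu_pk_p$. ∎

For the next three lemmata, fix $j\in\{1,\dots,d\}$ and write
$$k=k_{e_j},\qquad E=E_j=\frac{k}{\|k\|^2},\qquad g_p=(k\cdot k_p)\,u_p .$$

**Lemma A.4 (Projection).** *We have $E\in\mathfrak g$, and $(k\cdot Z)E\in\mathfrak g$ for every $Z\in\mathfrak g$. In particular, $g_pE\in\mathfrak g$ for all $p$.*

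*Proof.* Write $u_{e_j}k=a\,e^{i\theta}E$, where $a=|c_{e_j}|\|k\|^2$ and $\theta=k\cdot z+\arg c_{e_j}$. By Lemma A.1(b), $a$ is bounded away from zero on $\mathcal K$. A prime will denote differentiation along $E$, so that $\theta'=1$. Then
$$[a\cos\theta\,E,\ a\sin\theta\,E]=a^2E,\qquad [a^2E,\ a^ne^{i\theta}E]=i\,a^{n+2}e^{i\theta}E .$$
Thus $P(a^2)\,a\,e^{i\theta}E\in\mathfrak g$ for every polynomial $P$. Letting $P(a^2)$ converge uniformly to $1/a$, we find that
$$J_1=\cos\theta\,E,\qquad J_2=\sin\theta\,E,\qquad E=[J_1,J_2]$$
all belong to $\mathfrak g$.

Let $y=k\cdot Z$. Direct differentiation gives
$$[J_1,Z]=\cos\theta\,Z'+\sin\theta\,yE,$$
$$[J_1,[J_1,Z]]=\cos^2\theta\,Z''+yE+\sin\theta\cos\theta\,(2y'E-Z').$$
The formula for $J_2$ follows on replacing $\theta$ by $\theta-\pi/2$. Since $[E,[E,Z]]=Z''$, we obtain
$$[J_1,[J_1,Z]]+[J_2,[J_2,Z]]-[E,[E,Z]]=2(k\cdot Z)E. \tag{11}$$
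The last claim follows by taking $Z=u_pk_p$. ∎

The fields $J_1,J_2,E$ span a copy of $\mathfrak{sl}_2$. Identity (11) says that its Casimir element acts on vector fields as twice the orthogonal projection onto $k$.

**Lemma A.5 (Products).** *Let $\mathcal R$ be the complex algebra generated by $1$ and the functions $g_p,\overline{g_p}$ with $p\in\mathbb Q^d$. Then $fE\in\mathfrak g$ for every $f\in\mathcal R$.*

*Proof.* For $p\in\mathbb Q^d$, let $\mathcal M_p$ be the space of functions $f=b(L,\Gamma)e^{ik_p\cdot z}$ with $b$ continuous and $fE\in\mathfrak g$. It is closed under uniform limits, and conjugation maps it to $\mathcal M_{-p}$. By Lemma A.4, $1\in\mathcal M_0$ and $g_p\in\mathcal M_p$. It suffices to prove that $fh\in\mathcal M_{p+q}$ whenever $f\in\mathcal M_p$ and $h\in\mathcal M_q$.

Put $\beta_p=E\cdot k_p$. Then
$$[E,fE]=i\beta_pfE,\qquad [fE,hE]=i(\beta_q-\beta_p)fhE .$$
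The first identity lets us multiply $f$ by powers of $\beta_p$ and $h$ by powers of $\beta_q$. The second then gives
$$P(\beta_p,\beta_q)\,(\beta_q-\beta_p)\,fh\in\mathcal M_{p+q}$$
for every polynomial $P$ in two variables.

If $p\ne q$, Lemma A.1(a) shows that $\beta_q-\beta_p$ has no zero on the compact set $\mathcal K$. Approximating its reciprocal by $P(\beta_p,\beta_q)$ proves the claim.

If $p=q$, choose $r\in\{e_1,2e_1\}\setminus\{p,-p\}$. By the case already proved, $|g_r|^2\in\mathcal M_0$, and then $|g_r|^{2n}g_r\in\mathcal M_r$ for all $n$. By Lemma A.1, $|g_r|$ is bounded away from zero. Polynomial approximation therefore gives $\omega=g_r/|g_r|\in\mathcal M_r$. Finally,
$$fh=(f\omega)(h\bar\omega),$$
and each of the three products on the right involves two distinct frequencies. ∎

**Lemma A.6 (Identifiability).** *Suppose that $g_p(L,\Gamma,z)=g_p(\tilde L,\tilde\Gamma,\tilde z)$ for all $p\in\mathbb Q^d$. Then there is a rigid motion $\phi(x)=Ox+b$ with*
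$$\tilde L=L\circ\phi^{-1},\qquad\tilde\Gamma=O\Gamma,\qquad\tilde z=\phi(z).$$

*Proof.* Put $H=(\Gamma^\top\Gamma)^{-1}$ and $f(s)=L(z+\Gamma s)$. By (9),
$$g_p=F(p)\,e^{-\sigma^2p^\top Hp/2},\qquad F(p)=(e_j^\top Hp)\,\hat f(p).$$
Up to a constant, $F$ is the Fourier transform of a directional derivative of $f$, which is bounded and compactly supported. So $F$ is bounded and analytic, and it is not identically zero. Define $\tilde H,\tilde f,\tilde F$ in the same way. By continuity, the assumed equality holds for all $p\in\mathbb R^d$.

Suppose $H\ne\tilde H$. Choose $p$ with $F(p)\ne0$ and $p^\top(\tilde H-H)p\ne0$. Then $\tilde F(p)\neq0$ as well, so by symmetry we may assume that $p^\top(\tilde H-H)p>0$. It follows that
$$F(tp)=\tilde F(tp)\,e^{-ct^2}\qquad(t\in\mathbb R)$$
for some $c>0$. The left side is the Fourier transform of a compactly supported integrable function of one variable. The Gaussian decay forces that function to agree almost everywhere with an entire function, so it vanishes. This contradicts $F(p)\ne0$.

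Hence $H=\tilde H$. It follows that $O=\tilde\Gamma\Gamma^{-1}$ is orthogonal and that $f=\tilde f$. Take $\phi(x)=O(x-z)+\tilde z$. ∎

### A.2 Proof of the Main Result

**Approximating the drift.** The vectors $E_1,\dots,E_d$ form a basis. We can therefore write
$$\tau(L,\Gamma)-z=\sum_{j=1}^d v_j(L,\Gamma,z)\,E_j$$
with continuous real functions $v_j$. Under a rigid motion as in Lemma A.6, each $E_j$ is multiplied by $O$, and by (10) so is $\tau-z$. Thus $v_j$ takes equal values at any two points that the algebra $\mathcal R$ for the index $j$ fails to separate.

By the Stone–Weierstrass theorem, a unital self-adjoint algebra of continuous functions on a compact space approximates every continuous function with this property. We apply this on $\mathcal K\times\{\|z\|\le R+7\}$ for each $j$ and take real parts. By Lemma A.5, we obtain a usable field $V$ with $\|V-(\tau-z)\|\le\epsilon$ on that set.

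For $\|z(0)\|\le R$, the flow of $V$ satisfies
$$\|z(t)-\tau\|\le e^{-t}(R+3)+\epsilon$$
as long as it stays in the ball of radius $R+7$. Since $\|\tau\|\le3$, this bound also prevents it from leaving. At a fixed large time, the flow is within $2\epsilon$ of $\tau$.

**Choosing the control.** Because $V$ is usable, there is a piecewise constant control $s:[0,t_*]\to\mathbb R^d$ for which the solution of (5) ends within $3\epsilon$ of $\tau$. This holds for all $(L,\Gamma)\in\mathcal K$ and $\|z(0)\|\le R$ simultaneously.

The fields $\nabla L_\sigma$ are uniformly Lipschitz and $\Gamma$ is bounded on $\mathcal K$. So the endpoint is a uniformly Lipschitz function of $s\in L^1$. At the cost of a further $\epsilon$, we may assume that $s$ is smooth and vanishes at $0$ and $t_*$.

**Discretization.** Put $\eta=t_*/N$ and $s_n=s(n\eta)$. Given $\Gamma$ and the past, the increment in (4) at a time $n\ge1$ has mean
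$$-\eta\nabla L_\sigma(z_n+\Gamma s_n)$$
and norm $O(\eta)$. The first increment also has norm $O(\eta)$. Thus (4) is the Euler scheme for (5), perturbed by an initial error $O(\eta)$ and a martingale of total variance $O(\eta)$. Doob's and Gronwall's inequalities give
$$\mathbb E\big[\|z_N-z(t_*)\|\ \big|\ \Gamma\big]=O(\sqrt\eta),$$
uniformly on $\mathcal K$ and in $\|w_0\|\le R$. Also
$$\sum_n\|s_n-s_{n-1}\|^2\le\eta\int_0^{t_*}\|\dot s\|^2\,dt .$$
For large $N$, both quantities are at most $\epsilon$.

Since $w_N=z_N$, Lemma A.1 yields $\mathbb E\min\{1,\|w_N-\tau\|\}\le7\epsilon$. Lemma A.2 then gives (6) with $9\epsilon$ in place of $\epsilon$. As $\epsilon$ was arbitrary, the theorem follows. ∎

## Appendix B. Proofs for §2.2 and §2.3

*Proof of Corollary 2.2.* The losses (7) form a family $\mathcal F$ as in §2. Each $L_S$ determines $\ell_S$, so $\pi_{L_S}=\operatorname{Law}(\mathcal A(S))$ is well defined. It is continuous because $S\mapsto L_S$ is a quotient map onto $\mathcal F$. Since $\{L_S\ne0\}=D$ for every $S$, a rigid motion relating two of these losses preserves $D$ and is the identity. The rule is therefore equivariant, and Theorem 2.1 applies. ∎

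*Proof of Corollary 2.3.* Group the finitely many data sets into classes with the same $\ell_S$. Under $w^*$, the probability of $S$ is
$$e^{-M\ell_S(w^*)}\prod_jq(x^{(j)}).$$
Hence the conditional law of $S$ given its class does not depend on $w^*$. Let $\mathcal A'$ draw a data set from this conditional law and apply $\mathcal A$ to it. Then $\mathcal A'(S)$ and $\mathcal A(S)$ have the same law under every $w^*$, and $\mathcal A'$ depends on $S$ only through $\ell_S$. Continuity is automatic on a finite set. Apply Corollary 2.2 to $\mathcal A'$ and average over $S$. ∎

*Proof of Proposition 2.4.* Put $r=1/(32\sqrt d)$, and let $n\in\{0,\dots,N\}$ be the smallest index with $\sum_{j>n}\sigma_j^2\le r^2$. By Kolmogorov's inequality, outside an event of probability at most $256dr^2=1/4$, all partial sums of $\varepsilon_{n+1},\dots,\varepsilon_N$ have norm at most $1/16$. All their tail sums then have norm at most $1/8$.

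Suppose this holds and $\|w_N\|\le r/4<1/8$. If there were a last index $j\in[n,N)$ with $\nabla L(w_j)\ne0$, we would have $\|w_j\|\ge1/2$, and so $\|w_N\|\ge\frac12-\frac14-\frac18=\frac18$. Hence
$$w_N=w_n+\sum_{j>n}\varepsilon_j .$$
This is impossible if $n=0$. If $n\ge1$, it gives
$$w_N=w_{n-1}-\eta_{n-1}\nabla L(w_{n-1})+\sum_{j\ge n}\varepsilon_j .$$
The last sum is independent of $w_{n-1}$, and its first coordinate is Gaussian with variance greater than $r^2$. The right side therefore has norm at most $r/4$ with probability at most $1/4$. Adding the two probabilities proves the claim. ∎

## Appendix C. Proof of Theorem 3.1

**Preliminary considerations.** Write the variable $z_n$ of (4) as $(\sqrt\eta\,X,\ y/\sqrt\eta)$, and write $\xi_n$ as $(\sqrt\eta\,\Delta X,\ \Delta y/\sqrt\eta)$. Unit $j$ consists of the column $X_j$ and the scalar $y_j$. Put $\tilde X=X+\Delta X$, $\tilde y=y+\Delta y$ and $a=\tilde X\tilde y$. One step of (4) on the loss (8) is
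$$X_j\leftarrow X_j-\tilde y_j\,g(a),\qquad y_j\leftarrow y_j-\lambda^{-12}\,\tilde X_j\cdot g(a). \tag{12}$$
We have $\|g(a)-a\|\le1$, and $g$ is $2$-Lipschitz. Shifts that are not mentioned below are zero. The first step, with $\xi_0=0$, leaves the origin fixed.

Between instructions, every unit will be of one of three kinds:

- *fresh:* $X_j=0$ and $y_j=0$;
- *memory*, holding some $x_t$: $\|X_j-\lambda^3x_t\|\le1$ and $|y_j|\le\lambda^{-5}$;
- *spent:* $\|X_j\|\le\lambda^{5/4}$ and $|y_j|\le2B\lambda^{-2}$.

We argue by induction, assuming these bounds and that the values computed so far begin a $\delta$-run. Such values have norm at most $B$, because a partial run can be completed exactly.

The symbol $O(\cdot)$ hides fixed polynomials in $B$ and $T$. They are derived from the displayed bounds alone, so they do not grow during the induction. Taking $C_0$ large makes them smaller than any required fixed power of $\lambda$. In particular, the unshifted products $X_jy_j$ of all memory and spent units contribute at most $\lambda^{-1/2}$ to $a$. An unshifted fresh unit stays exactly fresh.

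**Reading and writing.** To *read* $x_i$, shift the scalar of its memory unit by $\lambda^{-2}$. This adds $\lambda x_i+O(\lambda^{-2})$ to $a$. To read a constant $b$, shift a fresh unit by $(\lambda^3b,\lambda^{-2})$. This adds $\lambda b$ to $a$, and by (12) that unit is spent afterwards.

To *write* into a fresh unit $k$, take $\Delta y_k=-\lambda^2$. Since $X_k=0$, this does not affect $a$. After the step,
$$X_k=\lambda^2g(a),\qquad y_k=0 .$$
If $a=\lambda x+O(1)$, the new column is $\lambda^3(x+O(\lambda^{-1}))$. When unit $k$ receives the result of instruction $t$, we define $x_t=\lambda^{-3}X_k$.

**Constants and sums.** Read the operands and write the result in the same step. The error is $O(\lambda^{-1})$.

**Gradients.** Shift the scalar of the unit holding $x_i$ by $\lambda^{-3}$, so that $a=x_i+O(\lambda^{-1/2})$. In the same step, take $\Delta y_k=-\lambda^3$ on a fresh unit. Then $y_k=0$ and
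$$\lambda^{-3}X_k=g(a)=g(x_i)+O(\lambda^{-1/2}).$$

**Products.** The instruction $x_t=(e\cdot x_i)x_j$ takes four steps and two fresh units $r$ and $k$.

1. Read $x_j$ and write into $r$. Now $X_r=\lambda^3(x_j+O(\lambda^{-1}))$, and $y_r$ is exactly zero.

2. Read $x_i$ and take $\Delta X_r=-\lambda^9e$. Because $\tilde y_r=0$, unit $r$ does not contribute to $a$, and $X_r$ does not change. By (12),
$$y_r=\lambda^{-2}\big(e\cdot x_i+O(\lambda^{-1})\big).$$

3. Write into $k$ without reading anything. Here
$$a=X_ry_r+O(\lambda^{-1/2})=\lambda(e\cdot x_i)x_j+O(1),$$
so $k$ receives the product with error $O(\lambda^{-1})$. The column $X_r$ changes by $O(\lambda^{-1})$.

4. Take $\Delta y_r=1$. Then $a=(1+y_r)X_r+O(1)$, and $X_r$ becomes
$$\big(1-(1+y_r)^2\big)X_r+O(1)=O(\lambda).$$

In steps 3 and 4, $y_r$ changes by $O(\lambda^{-6})$. Unit $r$ is therefore spent.

**Side effects.** In every step $\|g(a)\|=O(\lambda^3)$. In every step that shifts a memory unit, $\|g(a)\|=O(\lambda)$. By (12), a single step therefore changes

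- the scalar of a memory or spent unit by $O(\lambda^{-6})$;
- the column of a memory unit by $O(\lambda^{-1})$;
- the column of a spent unit by $O(\lambda)$.

A memory unit starts with no error and with $y_j=0$. A spent unit starts with $\|X_j\|=O(\lambda)$ and $|y_j|\le B\lambda^{-2}+O(\lambda^{-3})$. Summing the changes over at most $4T+3$ steps preserves all the stated bounds. Each instruction has error $O(\lambda^{-1/2})\le\delta$, which completes the induction.

**Output.** Read $x_T$ and write it into a fresh unit $r$. In the next step, read a constant unit vector $e$ and take $\Delta X_r=-\lambda^8e$. As in step 2 above, this gives $y_r=\lambda^{-3}(1+O(\lambda^{-1}))$. Hence
$$Xy=x_T+O(\lambda^{-1/2}).$$
Since $\xi_N=0$, we have $U_Nv_N=Xy$, which is within $\delta$ of $x_T$.

We have used at most $4T+3$ steps and $2T+2$ units. In the original coordinates, the largest shifts have norms $\sqrt\eta\,\lambda^9=\lambda^6$ and $\lambda^3/\sqrt\eta=\lambda^6$. Each step contains at most one of them, and its other shifts are $O(\lambda^5)$, so $\|\xi_n\|\le2\lambda^6$. None of the shifts depends on $\ell$. ∎
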